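# Optimal Bounds for Estimating Entropy with Arbitrary Probability Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an oracle holds a distribution $p$ on $[n]$. It reports the exact probability of any set (a SET query) and samples from $p$ conditioned on any set (a COND query). These queries include the SAMP, PMF and CDF queries, with which estimating Shannon entropy to $\pm\Delta$ costs $\Theta(\log^2 n/\Delta^2)$. We show that with SET and COND queries the cost is $\Theta((\log n/\Delta)^{2/3})$, for all $(\log n)^{-.49}\le\Delta\le\frac14\log n$. The algorithm asks two batches of SET queries and draws no samples. The lower bound allows unlimited adaptivity, conditional samples and answers of infinite precision. For Rényi entropy of any fixed order $\alpha\in(0,2)\setminus\{1\}$, we show that the cost at constant accuracy is $\Theta(\log n/\log\log n)$. The same is true of Shannon entropy when only one batch of SET queries is allowed.

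## 1 Introduction

The cost of estimating a parameter of an unknown distribution depends on what one may ask about the distribution. When the data have already been collected and aggregated, one can often ask for probabilities as well as samples. A basic question in property testing is how much this helps.

The standard test case is the Shannon entropy $H(p)=\sum_i p_i\log(1/p_i)$ of a distribution on $[n]=\{1,\dots,n\}$, where $\log=\log_2$. With independent samples (SAMP queries) alone, constant additive accuracy costs $\Theta(n/\log n)$ [VV11]. Canonne and Rubinfeld [CR14] showed that $O(\log^2n/\Delta^2)$ queries give accuracy $\pm\Delta$ if one may also ask for the probability of a point (a PMF query). Caferov, Kaya, O'Donnell and Say [CKOS15] proved this optimal. They also proved that asking for the probability of an initial segment (a CDF query) saves nothing.

Their hard distributions hide all information inside short intervals of known mass. This leaves open whether $\log^2 n$ is the price of entropy estimation given access to probabilities, or only the price of asking about intervals. A database that answers counting queries, for example, accepts an arbitrary predicate. We therefore allow two kinds of queries, for any $S\subseteq[n]$:

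- A **SET** query returns the real number $p(S)=\sum_{i\in S}p_i$.
- A **COND** query [CFGM16, CRS15] returns $i\in S$ with probability $p_i/p(S)$, or reports that $p(S)=0$.

Up to a constant factor, the COND+SET model is the COND-EVAL model of Chakraborty, Kumar and Meel [CKM22]. They observe that it subsumes the previously studied sampling and evaluation models. They also note that it can be implemented with the samplers and model counters used for entropy estimation in [GJM22].

### 1.1 Our Results, and Comparison with Earlier Work

Throughout, an estimator must succeed with probability at least $2/3$ on every $p$, and $n$ is sufficiently large.

**First main theorem.** *Let $(\log n)^{-.49}\le\Delta\le\frac14\log n$. The query complexity of estimating $H(p)$ to $\pm\Delta$ in the COND+SET model is*
$$\Theta\big((\log n/\Delta)^{2/3}\big).$$
*The upper bound is achieved by two batches of SET queries.*

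For $n^{-1/2}\le\Delta<(\log n)^{-.49}$, we show that the complexity is $(\log n/\Delta)^{2/3}+\Delta^{-2}$ up to $\mathrm{polylog}(1/\Delta)$ factors.

*Remark 1.* The first main theorem also holds for the mutual information $I(X;Y)$ of a distribution on $[n]\times[n]$. A SET query to a marginal is a SET query to the joint distribution, which gives the upper bound. Taking $X=Y$ gives the lower bound.

For constant $\Delta$, the best upper bound we can extract from earlier work is $O(\log n)$. Clifford and Cosma [CC13] estimate entropy from $O(1)$ linear measurements with real coefficients, and these coefficients can be expanded in binary. On the other side, the only published lower bound in the COND+SET model that we know to grow with $n$ is $\Omega(\log\log\log n)$, for support size [CKM22]. Its proof makes the queries laminar at an exponential cost.

We next consider the Rényi entropy $H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$. For $\alpha>1$ it requires $\Omega(n^{1-1/\alpha})$ SAMP+CDF queries [CKOS15]. For $\alpha=2$, however, $O(1)$ SET queries suffice [AMS99, CKM22]. No smaller positive order is that easy.

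**Second main theorem.** *Fix $\alpha\in(0,2)\setminus\{1\}$ and $\Delta>0$. The query complexity of estimating $H_\alpha(p)$ to $\pm\Delta$ in the COND+SET model is $\Theta(\log n/\log\log n)$. The upper bound is achieved by nonadaptive SET queries.*

Thus Shannon entropy is strictly easier than every other order in $(0,2)$. The saving is due to adaptivity: with nonadaptive SET queries it too costs $\Theta(\log n/\log\log n)$ (Corollary 16).

The exponent $2/3$ comes from numerical integration. Up to an additive constant, $H(p)$ is the area under the monotone curve $k\mapsto\sum_{p_i\le2^{-k}}p_i$. Novak [Nov92] showed that $q$ adaptive random evaluations integrate a bounded monotone function with error of order $q^{-3/2}$. A SET query is not an evaluation of this curve, so both bounds need further ideas. For the upper bound, we express entropy as a sum of expectations of low-noise statistics, each computed from four queries. For the lower bounds, we show that $q$ arbitrary queries reveal information about only $O(q)$ scales of a suitable random distribution. By [CC13], this is false for general linear measurements, so the proof must use the fact that the coefficients are $0$ and $1$.

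From now on, $L=\log n$.

## 2 Lower Bound for Estimating Shannon Entropy

**Theorem 2.** *For $0<\Delta\le L/4$, estimating $H(p)$ to $\pm\Delta$ takes $\Omega(\min\{(L/\Delta)^{2/3},\,L/\log L\})$ COND+SET queries.*

As in [CKOS15], we hide coin tosses in the distribution by concentrating or spreading a fixed amount of mass. We place each coin at its own scale and cover it with noise.

### 2.1 The Hard Distributions

Fix $\alpha\in(0,2)$. Theorem 2 uses $\alpha=1$, and Section 4 uses the other values. Choose an integer $t\ge1$ and a real $W$ with
$$W\ge L^{60},\qquad W^{5t}\le n^{\min(\alpha,1)/10}.\tag{1}$$
In particular $2t+1\le L$. For each *scale* $j\in[t]$, put $r_j=W^{5j-3}$ and $h_j=r_j^{1/\alpha}$. Given $b\in\{0,1\}^t$, make the following choices, all independently.

- The *signal set* $U_j$ contains each $i\in[n]$ with probability $1/(r_jW^{b_j})$.
- The *mask set* $T_j$ contains each $i\in[n]$ with probability $1/(r_jW^2)$.
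- The numbers $g_1,\dots,g_n$ are standard Gaussians.

Define
$$u^{(j)}=h_jW^{b_j}\mathbf 1_{U_j},\qquad \mu=\frac1W\mathbf 1_{[n]}+\sum_jL^{20}h_jW^{3/2}\mathbf 1_{T_j},\qquad x_i=\sum_ju^{(j)}_i+\mu_i\Big(1+\frac{g_i}{L^3}\Big).$$
Note that $\mathbf E[u_i^{(j)}]=h_j/r_j$ does not depend on $b_j$.

Call $g$ *tame* if $\max_i|g_i|\le L^2$. This fails with probability at most $2ne^{-L^4/2}$. For tame $g$, (1) gives $1/(2W)\le x_i\le n^{1/10}$. The hard distribution is $p=x/x([n])$, conditioned on $g$ being tame. We write $\Pr_b$ for probabilities under this input.

We let the algorithm see $x(S)$ instead of $p(S)$, since one extra query supplies $x([n])$. We also strengthen every query to a *step*. In a step, the algorithm names a nonempty $S$, receives $i\in S$ with probability $x_i/x(S)$, and learns $x(S)$ and $x_i$.

A step is recorded by appending the rows $\mathbf 1_S$ and $\mathbf 1_{\{i\}}$ to a matrix $A$. If a row lies in the span of the preceding rows, its answer is already known. In that case we append instead the first standard basis vector outside the span, and reveal its answer. After $s$ steps, $A$ is a $2s\times n$ zero-one matrix of full row rank. The *transcript* is $\tau=(i_1,\dots,i_s,v)$, where the $i_k$ are the samples and $v=Ax$. For a deterministic algorithm, $\tau$ determines $A$.

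**Theorem 3.** *Consider a deterministic algorithm making $q\le L$ steps. Each transcript can be assigned a set of at most $9q$ "exposed" scales so that the following holds. If $b,b'$ differ only in coordinate $j$, and $\mathcal E$ is an event consisting of transcripts that do not expose $j$, then*
$$\big|\Pr_b[\mathcal E]-\Pr_{b'}[\mathcal E]\big|\le L^{-10}.$$

### 2.2 Fixed Queries

Let $A$ be a zero-one matrix of full row rank, with $d\le2L$ rows and columns $a_1,\dots,a_n$. For $D\subseteq[n]$, put $G_D=\sum_{i\in D}a_ia_i^\top$. For a positive semidefinite $G$, put
$$\|z\|_G=\sup\{\langle y,z\rangle:y^\top Gy\le1\}\in[0,\infty].$$
This satisfies the triangle inequality and decreases as $G$ increases. For $c>0$, we have $\|z\|_G^2\le c$ if and only if $zz^\top\preceq cG$. If $G$ is invertible, then $\|z\|_G^2=z^\top G^{-1}z$.

Call $D$ *$\theta$-spread* if $a_ia_i^\top\preceq G_D/\theta$ for every $i\in D$. A union of $\theta$-spread sets is $\theta$-spread. So for each $0\le j\le t$ there is a largest $W^{5j}$-spread set $D_j$, and $D_0\supseteq D_1\supseteq\cdots$.

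Let $R_j=[n]\setminus D_j$. We say that $A$ *resolves* scale $j$ if $|R_j|>r_j/W$. Appending rows can only shrink $D_j$, so a resolved scale stays resolved.

**Lemma 4.** *$A$ resolves at most $4d$ scales.*

*Proof.* We first show that $|R_j|\le W^{5j+1}$, by an outlier-removal argument in the style of [DV04]. Let $\theta=W^{5j}$. Starting from $D=[n]$, repeatedly delete an $i\in D$ with $\|a_i\|_{G_D}^2>1/\theta$. The final set is $\theta$-spread, so it is contained in $D_j$.

The product of the nonzero eigenvalues of the integer matrix $G_D$ is an integer between $1$ and $(nd)^d$. A deletion that preserves the rank multiplies this product by $1-\|a_i\|^2_{G_D}<e^{-1/\theta}$. The rank drops at most $d$ times. Hence there are at most $d(1+\theta d\ln(nd))\le W\theta$ deletions, as claimed.

In particular $|R_{j-1}|\le W^{5j-4}=r_j/W$. So for each resolved $j$ we can choose a column $c_j$ whose index lies in $D_{j-1}\setminus D_j$. The maximality of $D_j$ gives
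$$\|c_j\|_{G_{D_j}}>W^{-5j/2}.\tag2$$
If $j'\ge j+2$ is also resolved, the index of $c_{j'}$ lies in $D_{j+1}$, and so
$$\|c_{j'}\|_{G_{D_j}}\le\|c_{j'}\|_{G_{D_{j+1}}}\le W^{-5(j+1)/2}.\tag3$$

Suppose more than $4d$ scales are resolved, and choose $k=2d+1$ of them with the same parity. Form the $k^k$ combinations of their columns with coefficients in $\{0,\dots,k-1\}$. These lie in $\{0,\dots,k^2-1\}^d$, which has only $k^{2d}$ points. So there is a nontrivial relation $\sum_j\lambda_jc_j=0$ with integers $|\lambda_j|<k$. For the least $j$ with $\lambda_j\ne0$, (3) gives $\|c_j\|_{G_{D_j}}\le k^2W^{-5(j+1)/2}$. This contradicts (2). □

The next lemma says that, on $D_j$, the mask drowns out the fluctuations of the signal. Fix $j$ and put
$$z=\sum_{i\in D_j}\Big(u^{(j)}_i-\frac{h_j}{r_j}\Big)a_i,\qquad V=\frac{h_j^2W}{r_j},\qquad C=L^{-6}A\,\mathrm{diag}(\mu_i^2)A^\top.$$
Before conditioning on tameness, $C$ is the covariance of $Ax$ given all the random sets.

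**Lemma 5.** *For fixed $A$ and either value of $b_j$, each of the following fails with probability at most $e^{-L^4/4}$:*

*(i) $G_{D_j\cap T_j}\succeq G_{D_j}/(2r_jW^2)$;*

*(ii) $\|z\|^2_{G_{D_j}}\le2L^5V$.*

*Together they imply $\|z\|_C\le L^{-14}$.*

*Proof.* Change coordinates on the range of $G_{D_j}$ so that $G_{D_j}=I$. The columns indexed by $D_j$ then have squared length at most $W^{-5j}=1/(r_jW^3)$.

We use the matrix Chernoff bound [Tro12]. If independent positive semidefinite matrices of dimension at most $d$ have norm at most $\rho$, and their expectations sum to $\sigma I$, then their sum is $\succeq\sigma I/2$ except with probability $de^{-\sigma/(8\rho)}$. For the matrices $\mathbf 1[i\in T_j]a_ia_i^\top$, $i\in D_j$, we may take $\sigma/\rho=W$. This proves the bound for (i).

Each coordinate of $z$ is a sum of independent centered terms. The terms are bounded by $h_jW(r_jW^3)^{-1/2}=\sqrt V/W$, and their total variance is at most $V$. By Bernstein's inequality, the coordinate exceeds $L^2\sqrt V$ in absolute value with probability at most $2e^{-L^4/3}$. A union bound handles (ii).

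Finally, in the original coordinates, (i) gives $C\succeq L^{34}h_j^2W^3G_{D_j\cap T_j}\succeq\frac12L^{34}VG_{D_j}$. With (ii), this gives $\|z\|_C^2\le4L^{-29}$. □

### 2.3 Adaptive Queries

*Proof (of Theorem 3).* A transcript *exposes* $j$ if its matrix resolves $j$, or if one of its samples $i$ has $x_i\in[h_j,2Wh_j]$. These intervals are disjoint, so Lemma 4 shows that at most $8q+q$ scales are exposed. An exposed scale stays exposed as the transcript grows.

Fix $j$ and all bits other than $b_j$. Write $U=U_j$ and $u=u^{(j)}$. Let $\omega$ consist of all the other random sets, and let $m=\mu+\sum_{k\ne j}u^{(k)}$, which is determined by $\omega$. Write $\pi(\omega)$ and $\pi_{b_j}(U)$ for the prior probabilities. Call a quantity *negligible* if it is $O(e^{-L^3})$.

*The density of a transcript.* It is convenient to leave $g$ unconditioned. Define the algorithm arbitrarily on impossible histories. Then any $x\in\mathbb R^n$ and any sequence $i_1,\dots,i_s$ determine a transcript $\tau$, with query sets $S_1,\dots,S_s$. Put
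$$\kappa(\tau)=\prod_{k\le s}\frac{x_{i_k}}{x(S_k)}$$
if $v\in[0,n^2]^{2s}$ and, for all $k$, $i_k\in S_k$ and $0<x_{i_k}\le x(S_k)$. Otherwise put $\kappa(\tau)=0$. This is a function of $\tau$ alone.

Let $P_s$ be the measure obtained by drawing $(\omega,U,g)$ from the prior and giving each sequence $i_1,\dots,i_s$ the weight $\kappa(\tau)$. For tame $g$, this weight is the true probability of the sequence. The remaining $g$ carry mass at most $n^s\cdot2ne^{-L^4/2}$, which is negligible. So we may work with $P_q$ instead of $\Pr_b$.

For a fixed $A$, and given $(\omega,U)$, the vector $Ax$ is Gaussian with mean $Am+Au$ and covariance $C$. Partition the transcripts according to their matrix, of which there are finitely many. This shows that under $P_s$ the triple $(\omega,U,\tau)$ has density
$$\pi(\omega)\,\pi_{b_j}(U)\,\kappa(\tau)\,\varphi_C(v-Am-Au).\tag4$$
Here $A$ is the matrix of $\tau$, and $\varphi_C$ is the centered Gaussian density. The reference measure is Lebesgue measure in $v$ and counting measure in the other variables.

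*Lemma 5 survives adaptivity.* We use a continuous form of the description-length argument of adaptive data analysis [DFH+15]. Since $C\succeq(WL^3)^{-2}AA^\top$ and $\det(AA^\top)\ge1$, we have
$$\varphi_C(y)\le n^se^{-\|y\|_C^2/2}.$$
The transcripts with $\kappa>0$ have reference measure at most $n^{5s}$, and $\kappa\le1$. Integrate (4), summing first over $(\omega,U)$ for each fixed $\tau$ and applying Lemma 5. Each of the events
$$\text{(i) fails},\qquad\text{(ii) fails},\qquad\|v-Am-Au\|_C>L^2\tag5$$
then has $P_s$-measure at most $n^{6s}e^{-L^4/4}$. This is negligible because $s\le L$.

*The density barely depends on the signal.* Put $y=v-Am-(h_j/r_j)A\mathbf 1_{D_j}$, a function of $(\omega,\tau)$. We make two definitions.

- The pair $(\omega,\tau)$ is *calm* if $\tau$ does not expose $j$, (i) holds, and $\|y\|_C\le2L^2$.
- The set $U$ is *regular* for $\tau$ if $U\cap R_j=\emptyset$ and (ii) holds.

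If $U\cap R_j=\emptyset$, then $v-Am-Au=y-z$. So, outside the events (5), whenever $j$ is unexposed and $U\cap R_j=\emptyset$, the pair is calm and $U$ is regular.

For a calm pair and regular $U$, Lemma 5 gives
$$\varphi_C(v-Am-Au)=(1\pm3L^{-12})\,\varphi_C(y).\tag6$$
For a fixed $\tau$ not exposing $j$, we have $|R_j|\le r_j/W$. Hence the prior probability that $U$ is regular is at least $1-2/W$.

Let $Q_s$ be the measure on calm pairs with density $\pi(\omega)\kappa(\tau)\varphi_C(y)$. It does not depend on $b_j$. By (4) and (6), every event $\mathcal E$ of transcripts satisfies
$$P_s[\mathcal E,\ \text{calm, regular}]=(1\pm4L^{-12})\,Q_s[\mathcal E].\tag7$$
In particular, $Q_s$ has total mass at most $2$.

*The signal stays out of $R_j$.* Let $\epsilon_s=P_s[\,j\text{ unexposed},\ U\cap R_j\ne\emptyset\,]$. Then $\epsilon_0=0$, and we claim that $\epsilon_{s+1}\le\epsilon_s+7/W$.

Consider the event defining $\epsilon_{s+1}$. At a cost of $\epsilon_s$ plus a negligible amount, we may assume that $g$ is tame, and that after $s$ steps $(\omega,\tau)$ is calm and $U$ is regular. The next query set $S$ is determined by $\tau$. The next matrix is determined by $\tau$ and the next sample $i$. Let $R(i)$ be the set $R_j$ of that matrix.

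For $j$ to stay unexposed, we need $|R(i)|\le r_j/W$ and $x_i\notin[h_j,2Wh_j]$. The second condition implies $u_i\le x_i/2$, because $u_i$ is either $0$ or lies in $[h_j,Wh_j]$. Tameness gives $x_k-u_k=(1\pm1/L)m_k$ for all $k$, so such an $i$ has $x_i/x(S)\le3m_i/m(S)$. The conditional probability of the event is therefore at most
$$\sum_{i\in S:\ |R(i)|\le r_j/W}\frac{3m_i}{m(S)}\,\mathbf 1[U\cap R(i)\ne\emptyset].$$
This bound depends only on $(\omega,U,\tau)$. For fixed $(\omega,\tau)$, its average under the prior $\pi_{b_j}$ is at most $3/W$. By (4) and (6), its integral over calm pairs and regular $U$ is at most $(1+3L^{-12})\cdot2\cdot3/W$. This proves the claim.

Now let $\mathcal E$ consist of transcripts that do not expose $j$. Then $P_q[\mathcal E]$ differs from the left side of (7) by at most $7q/W$ plus a negligible amount. So $\Pr_b[\mathcal E]=Q_q[\mathcal E]+O(L^{-12})$ for both values of $b_j$. □

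### 2.4 From Hidden Scales to Entropy

**Proposition 6.** *Let $\alpha=1$. Uniformly in $b$, with probability $1-o(1)$,*
$$H(p)=\log(nt)-\frac{\log W}{t}\sum_{j=1}^t(5j-3+b_j)+O(L^{-8}).$$

*Proof.* Conditioned on tameness, the $x_i$ are still i.i.d. Each $u_1^{(j)}$ has mean $1$, and $\mathbf E[\mu_1]=1/W+tL^{20}W^{-1/2}=O(L^{-9})$. Thus $\mathbf E[x_1]=t+O(L^{-9})$.

The variable $x_1-u_1^{(j)}$ is nonnegative, is independent of $U_j$, and has mean at most $L$. Since $h_j\ge W^2$,
$$\mathbf E[u^{(j)}_1\log x_1]=\mathbf E[\log x_1\mid1\in U_j]=(5j-3+b_j)\log W+O(L/W^2).$$
Since $|\log x_1|\le L$, the term $\mu_1(1+g_1/L^3)$ contributes $O(L^{-8})$ to $\mathbf E[x_1\log x_1]$.

By Chebyshev's inequality and $x_i\le n^{1/10}$, with probability $1-o(1)$ the averages of $x_i$ and $x_i\log x_i$ are within $n^{-1/4}$ of their means. Substitute these values into $H(p)=\log\sum_i x_i-(\sum_i x_i\log x_i)/\sum_i x_i$. □

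*Proof (of Theorem 2).* We may assume $\Delta\ge1/L$, since the claimed bound does not grow below that value. Let
$$t=\Big\lfloor\min\Big\{\frac{(L/\Delta)^{2/3}}{100},\ \frac L{3000\log L}\Big\}\Big\rfloor.$$
If $t<100$, we need only show that some query is necessary. This holds because entropies $0$ and $L$ are both possible. Otherwise take $\alpha=1$ and $W=n^{1/(50t)}$, which satisfy (1), and choose $b$ uniformly.

Suppose an estimator makes at most $t/18$ steps. By averaging, we may fix its coins. Let $f(b)$ be the main term in Proposition 6. With probability at least $2/3-o(1)$, the output is within $2\Delta$ of $f(b)$.

Consider the operation on $(b,\tau)$ that replaces $b_j$ by a fresh random bit if $\tau$ does not expose $j$. By Theorem 3, it changes the law of $(b,\tau)$ by at most $L^{-10}$ in total variation. Applying the same operation to two laws cannot increase their distance. So performing all $t$ operations changes the law by at most $tL^{-10}=o(1)$.

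After these operations, given $\tau$ and the exposed bits, at least $t/2$ bits are independent and uniform. Their sum takes any given value with probability at most $\sqrt{2/t}$. Each unit of the sum moves $f$ by $(\log W)/t=L/(50t^2)$. Hence the output is within $2\Delta$ of $f(b)$ with probability at most
$$\Big(\frac{200\Delta t^2}L+1\Big)\sqrt{\frac2t}+o(1)<\frac12,$$
a contradiction. □

For very small $\Delta$, we add a standard Gap-Hamming reduction, of the kind used in [CCM07, CKM22].

**Proposition 7.** *For $n^{-1/2}\le\Delta\le1/2$, estimating $H(p)$ to $\pm\Delta$ takes $\Omega(\Delta^{-2}/\log(1/\Delta))$ COND+SET queries.*

*Proof.* Let $k=\lfloor1/(4\Delta^2)\rfloor$, and let two parties hold $y,z\in\{0,1\}^k$. Deciding whether the Hamming distance is at most $k/2-\sqrt k$ or at least $k/2+\sqrt k$ takes $\Omega(k)$ bits of randomized communication [ChR12]. Let $p$ be the average of the uniform distributions on $\{(i,y_i):i\in[k]\}$ and $\{(i,z_i):i\in[k]\}$. Then $H(p)=\log k+\mathrm{dist}(y,z)/k$, and the parties can simulate any query with $O(\log(2k))$ bits. □

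## 3 Upper Bound for Estimating Shannon Entropy

**Theorem 8.** *For $0<\Delta\le L$, one can estimate $H(p)$ to $\pm\Delta$ using two batches of SET queries, of total size*
$$O\Big((L/\Delta)^{2/3}+\frac{\log^6(2L/\Delta)}{\Delta^2}\Big).$$

The first term dominates when $\Delta\ge L^{-.49}$. So Theorems 2 and 8 give the first main theorem. Together with Proposition 7, they also give the bound stated for smaller $\Delta$.

Let $\eta(y)=-|y|\log|y|$, with $\eta(0)=0$, and let $\psi(a,a')=\eta(a)+\eta(a')-\eta(a+a')$. For $c>0$,
$$\eta(cy)=c\,\eta(y)-c|y|\log c.\tag8$$

A *trial at level $k\ge0$* throws the elements of $[n]$ independently and uniformly into $2^{k+2}$ bins, and queries the first four bins. Let $Y_1,\dots,Y_4$ be the answers multiplied by $2^{k+2}$, so that each has mean $1$. The trial outputs
$$Z_k=\min(Y_1,Y_2)+\tfrac14\psi(Y_1-Y_2,\,Y_3-Y_4).$$

We first show that the expectations of the trials telescope to the entropy. Let $\sigma_k=\sum_i\varepsilon_ip_i$, where the $\varepsilon_i$ are independent, equal to $1$ and $-1$ with probability $2^{-k-1}$ each, and $0$ otherwise. Put
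$$M_k=2^k\mathbf E|\sigma_k|,\qquad\Psi_k=2^k\mathbf E[\eta(\sigma_k)],\qquad\Phi_k=\Psi_k+(k+2)(1-M_k).$$

**Lemma 9.** *$\mathbf E[Z_k]=\Phi_{k+1}-\Phi_k$. Moreover, $\Phi_K=H(p)+O(L/n^2)$ for $K\ge4L$.*

*Proof.* Let $a=Y_1-Y_2$ and $a'=Y_3-Y_4$. Each of $2^{-k-2}a$ and $2^{-k-2}a'$ is distributed as $\sigma_{k+1}$, and their sum is distributed as $\sigma_k$. By (8),
$$\Psi_{k+1}-\Psi_k=\tfrac14\mathbf E[\psi(a,a')]+(k+2)(M_{k+1}-M_k).$$
Also $\mathbf E[\min(Y_1,Y_2)]=1-\frac12\mathbf E|a|=1-M_{k+1}$. These two identities give the first claim.

In $\sigma_K$, two or more of the $\varepsilon_i$ are nonzero with probability at most $n^24^{-K}$. A given $\varepsilon_i$ is the only nonzero one with probability $2^{-K}(1-2^{-K})^{n-1}$. Both $|\sigma_K|$ and $\eta(\sigma_K)$ lie in $[0,1]$. Hence $M_K=1+O(n^22^{-K})$ and $\Psi_K=H(p)+O(n^22^{-K})$, which gives the second claim. □

Let $F(k)=\sum_{p_i\le2^{-k}}p_i$. We next show that $Z_k$ tracks this monotone function, with noise governed by the mass near level $k$.

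**Lemma 10.** *Let $B\ge2$ be an integer, $\delta=2^{-B/2}$ and $w_k=F(k-B)-F(k+B)$. Then $Z_k=F(k+B)+\xi+\xi'$, where $\mathbf E[\xi^2]=O(B^2(w_k+\delta)^2)$ and $\mathbf E|\xi'|=O(B\delta)$.*

*Proof.* Call $i$ *light* if $p_i\le2^{-k-B}$, *heavy* if $p_i>2^{-k+B}$, and *medium* otherwise. Let $Y_r^{\rm light}$ and $Y_r^{\rm med}$ be the corresponding parts of $Y_r$. Writing $F=F(k+B)$, put
$$\lambda_r=|Y_r^{\rm light}-F|,\qquad R_r=|Y_r-F|,\qquad\rho^2=\sum_{r<r'}R_rR_{r'}.$$
Then $\mathbf E[\lambda_r^2]\le2^{k+2}\sum_{i\text{ light}}p_i^2\le4\delta^2$. For $r\ne r'$ we have $\mathbf E[Y_rY_{r'}]=\sum_{i\ne i'}p_ip_{i'}\le1$, so $\mathbf E[\rho^2]=O(1)$. Likewise $\mathbf E[Y_r^{\rm med}Y_{r'}^{\rm med}]\le w_k^2$.

Let $\mathcal H$ be the event that one of the four bins contains a heavy element. There are at most $2^{k-B}$ heavy elements, so $\Pr[\mathcal H]\le\delta^2$. Off $\mathcal H$ we have $R_r\le Y_r^{\rm med}+\lambda_r$. By Cauchy–Schwarz and the independence of the light and medium parts,
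$$\mathbf E[\rho\mathbf 1_{\mathcal H}]=O(\delta),\qquad\mathbf E[\rho^2\mathbf 1_{\mathcal H^c}]\le6(w_k+2\delta)^2.\tag9$$

We now bound the two terms of $Z_k$. If $Y_1,Y_2\ge F$, then $0\le\min(Y_1,Y_2)-F\le\sqrt{R_1R_2}$. In all cases $Y_r\ge F-\lambda_r$. Hence $|\min(Y_1,Y_2)-F|\le\rho+\lambda_1+\lambda_2$.

For the second term, suppose first that $|aa'|=1$ and $|a|\le1$. Then $\eta(a)$ and $|a|+|a'|-|a+a'|$ are bounded. So is $\eta(a')-\eta(a+a')$: this is clear for $|a'|\le2$, and otherwise the mean value theorem bounds it by $O(|a|\log|a'|)=O(1)$. For general $a,a'$, rescale by $\gamma=\sqrt{|aa'|}$ and use (8) to obtain
$$|\psi(a,a')|=O\big(\gamma(1+|\log\gamma|)\big)=O(B)\big(\gamma+\delta^2(1+\gamma^2)\big).$$
(If $\gamma=0$, then $\psi=0$.) The last bound follows by treating $\gamma<2^{-B}$, $\gamma>2^B$ and the range between them separately. For $a=Y_1-Y_2$ and $a'=Y_3-Y_4$, we have $\gamma\le\rho$. Altogether,
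$$|Z_k-F|\le O(B)\,\rho\mathbf 1_{\mathcal H^c}+O(B)\big(\rho\mathbf 1_{\mathcal H}+\delta^2(1+\rho^2)+\lambda_1+\lambda_2\big).$$
Split $Z_k-F$ into $\xi$ and $\xi'$ in proportion to these two terms, and apply (9). □

The algorithm uses stratified sampling, guided by a rough picture of $F$. The following inequality lets us draw that picture without losing a logarithmic factor.

**Fact 11** ([Fei06], Theorem 1). *If $X$ is a sum of independent nonnegative random variables, each with mean at most $c>0$, then $\Pr[X<\mathbf E[X]+c]\ge1/13$.*

*Proof (of Theorem 8).* If $\Delta<1/n$, query every point. Otherwise set
$$B=\lceil c_2\log(2L/\Delta)\rceil,\qquad\ell=\max\{B^3,\lceil(L\Delta^2)^{1/3}\rceil\},\qquad N=\lceil c_1\ell^2/\Delta^2\rceil,$$
and put $J=\lceil4L/\ell\rceil$, $K=J\ell$ and $\delta=2^{-B/2}$. Here $c_1$ is a large constant, and $c_2$ is large in terms of $c_1$. The quantities $J$, $N$ and $K/\Delta$ are polynomially bounded in $B$ and $2L/\Delta$. So the choice of $c_2$ makes $JN^22^{-\ell}$ and $KB\delta/\Delta$ smaller than any desired constant.

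For $0\le j<J$, *block* $j$ consists of the levels $j\ell\le k<(j+1)\ell$. Put $f_j=F(j\ell)$ and $m_j=f_{j-1}-f_{j+2}$, so that $\sum_jm_j\le3$.

*First batch.* For each $j\in[J]$, query $40$ independent random sets $S$, each containing every element independently with probability $2^{-j\ell}$. Let $V_j$ be the least of the values $2^{j\ell}p(S)$. Define $e_j=\min(1,V_1,\dots,V_j)$, with $e_j=1$ for $j\le0$ and $e_j=0$ for $j>J$. Allocate
$$n_j=\Big\lceil2+N\sum_{g\ge0}2^{-g}(e_{j-2}-e_{j+3+g})\Big\rceil$$
trials to block $j$. The sequence $e_j$ is nonincreasing, so
$$\sum_jn_j\le3J+N\sum_{g\ge0}2^{-g}(g+5)=3J+12N.$$

*Second batch.* In block $j$, perform $n_j$ independent trials, each at a uniformly random level of the block. Let $\overline Z_j$ be their average. Also estimate $\Phi_0=\mathbf E[\eta(\sigma_0)+2-2|\sigma_0|]$ by an average $\widehat\Phi_0$ of $N$ copies. Each copy costs one query, since $\sigma_0$ is distributed as $2p(S)-1$ for a uniformly random $S$. Output
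$$\widehat H=\widehat\Phi_0+\ell\sum_j\overline Z_j.$$
The number of queries is $O(J+N)$, which is the stated bound.

*The allocation is adequate.* In a first-batch query with index $j$, the elements with $p_i\le2^{-(j+1)\ell}$ contribute a term of mean $f_{j+1}$ and variance at most $2^{-\ell}$ to $2^{j\ell}p(S)$. By Chebyshev's inequality, the event
$$\mathcal G=\{e_j\ge f_{j+1}-1/N\text{ for all }j\le J\}$$
has probability at least $1-40JN^22^{-\ell}\ge.99$.

In the other direction, with probability at least $1/2$ the set misses every $i$ with $p_i>2^{1-j\ell}$. The remaining elements contribute independent terms. Each has mean at most $2^{1-\ell}\le1/N$, and their total mean is at most $f_{j-1}$. By Fact 11, $2^{j\ell}p(S)\le f_{j-1}+1/N$ with probability at least $1/26$. Hence the events $V_j>f_{j-1}+1/N$, which are independent, each have probability at most $(25/26)^{40}<1/4$.

Let $g_j$ be the least $g\ge0$ with $e_{j+3+g}\le f_{j+2}+1/N$. Then $\Pr[g_j\ge g]\le4^{-g}$, so $\mathbf E[2^{g_j}]\le2$. On $\mathcal G$,
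$$n_j\ge2+N2^{-g_j}(m_j-2/N)\ge2^{-g_j}Nm_j.$$
It follows that
$$\mathbf E\Big[\mathbf 1_{\mathcal G}\sum_j\frac{m_j^2}{n_j}\Big]\le\frac6N.\tag{10}$$

*The error is small.* Condition on the first batch. By Lemma 9, $\widehat H$ has mean $\Phi_K=H(p)+o(\Delta)$.

For $k$ in block $j$, we have $F(k+B)\in[f_{j+2},f_{j-1}]$ and $w_k\le m_j$. An element is medium at no more than $2B$ levels, so the $w_k$ in the block sum to at most $2Bm_j$. Decompose each trial as in Lemma 10. At a random level of block $j$, the part $F(k+B)+\xi$ has variance
$$O\big(m_j^2+B^3m_j^2/\ell+B^2\delta^2\big)=O(m_j^2+B^2\delta^2).$$
The parts $\xi'$ add $O(KB\delta)$ to the expected absolute error, and $\widehat\Phi_0$ adds $O(1/\sqrt N)$. Now average over the first batch, using (10) and Jensen's inequality:
$$\mathbf E\big[\mathbf 1_{\mathcal G}\,|\widehat H-\Phi_K|\big]=O\big(\ell/\sqrt N+KB\delta\big)\le\Delta/100.$$
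Markov's inequality completes the proof. □

## 4 Estimating Rényi Entropy

In this section, constants may depend on $\alpha$ and $\Delta$. The lower bound is a second application of Theorem 3.

**Theorem 12.** *For fixed $\alpha\in(0,2)\setminus\{1\}$ and $\Delta>0$, estimating $H_\alpha(p)$ to $\pm\Delta$ takes $\Omega(L/\log L)$ COND+SET queries.*

*Proof.* Let $\epsilon=\min\{\alpha,|\alpha-1|,1-\alpha/2\}\le1/2$. Use the construction of Section 2.1 with
$$W=L^{50/\epsilon},\qquad t=\Big\lfloor\frac{\min(\alpha,1)L}{50\log W}\Big\rfloor=\Theta(L/\log L).$$
We have $\mathbf E[(u_i^{(j)})^\alpha]=W^{(\alpha-1)b_j}$. Call the value of $b_j$ that maximizes this *loud*, and the other value *quiet*. The maximum is $\Gamma=\max(1,W^{\alpha-1})$.

A quiet signal has $\alpha$th moment $\Gamma W^{-|\alpha-1|}$. A mask term of $\mu_i$ has $\alpha$th moment $L^{20\alpha}W^{3\alpha/2-2}$, and the constant term has $W^{-\alpha}$. All three are at most $L^{40}W^{-\epsilon}\Gamma=L^{-10}\Gamma$.

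Let $b$ have all bits quiet. Then $x_i$ is at most twice a sum of $2t+1\le L$ such terms, so
$$\mathbf E[x_i^\alpha]\le(2L)^\alpha\cdot L\cdot L^{-10}\Gamma\le4L^{-7}\Gamma.$$
By Markov's inequality, $\sum_ix_i^\alpha\le L^{-5}\Gamma n$ with probability $1-o(1)$.

Let $b'$ be obtained from $b$ by making bit $j$ loud. With probability $1-o(1)$, $|U_j|$ is at least half its mean, and then $\sum_ix_i^\alpha\ge\Gamma n/2$.

In both cases $x([n])=(1+o(1))\,n\mathbf E[x_1]$ with probability $1-o(1)$, and $\mathbf E[x_1]$ does not depend on the bits. So the typical values of $H_\alpha(p)$ under $b$ and $b'$ are separated by $\Omega(\log L)$. For every $j$, an estimator therefore distinguishes $b$ from $b'$ with advantage $1/3-o(1)$.

Suppose it makes at most $t/100$ steps. Under $b$, some scale $j$ is exposed with probability at most $.09$, taken over the input, the samples and the coins. Apply Theorem 3 to this $j$ for each setting of the coins. The advantage is at most $.09+L^{-10}$, a contradiction. □

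For the upper bound, we simulate a real linear measurement with $O(L/\log L)$ SET queries. This rests on the following lemma.

**Lemma 13.** *As $K\to\infty$, there are lists of $O(K/\log K)$ real numbers such that every $y\in[1,2^K]$ is within a factor $1\pm o(1)$ of a subset sum of the list, uniformly in $y$.*

The proof is in Appendix A. It adapts the constructions behind coin weighing and ill-conditioned zero-one matrices [Lin65, Hås94, AV97]. Representing powers of two as subset sums of short lists was studied in [Mou01, Dev01].

**Fact 14** ([Ind06] for $\alpha\ne1$; [CC13], Lemma 2.2, for $\alpha=1$). *For each $\alpha\in(0,2)$ there is a stable random variable $X$, with positive density and $\Pr[|X|>u]=O(u^{-\alpha})$, that has the following property. For independent copies $X_i$, the sum $\sum_iX_ip_i$ is distributed as $\|p\|_\alpha X$ if $\alpha\ne1$, and as $X-H(p)\ln2$ if $\alpha=1$.*

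**Theorem 15.** *For fixed $\alpha\in(0,2)$ and $\Delta>0$, one can estimate $H_\alpha(p)$ to $\pm\Delta$ with $O(L/\log L)$ nonadaptive SET queries. Here $H_1=H$.*

*Proof.* By Fact 14, the median of $O(1)$ independent copies of $\sum_iX_ip_i$ gives the estimate, where we take absolute values if $\alpha\ne1$. This remains true if each copy is computed with error $o(\|p\|_\alpha)$ with probability $1-o(1)$. We show how to compute one copy in this way.

Rescaling Lemma 13 gives numbers $\lambda_1,\dots,\lambda_m$, with $m=O(L/\log L)$, and an $\epsilon=o(1)$ with the following property. Every $y\in[1/n,n^{2/\alpha}]$ lies between two subset sums that are both within $\epsilon y$ of $y$. (Apply the lemma to numbers slightly below and slightly above $y$.)

If $|X_i|$ lies in this range, round it at random to one of its two subset sums, without bias. Restore the sign and call the result $\widetilde X_i$. Otherwise put $\widetilde X_i=0$. Let $S_k^+$ and $S_k^-$ be the sets of $i$ for which $\widetilde X_i$ uses $\lambda_k$ and $X_i$ is positive or negative, respectively. Then
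$$\sum_i\widetilde X_ip_i=\sum_{k=1}^m\lambda_k\big(p(S_k^+)-p(S_k^-)\big),$$
which takes $2m$ queries.

With probability $1-O(1/n)$, no $|X_i|$ exceeds $n^{2/\alpha}$. Those below $1/n$ cause error at most $1/n$, which is $o(\|p\|_\alpha)$ because $\|p\|_\alpha\ge n^{-1/2}$.

Given the $X_i$, the remaining error has mean zero and variance at most $\|p\|_\alpha^2\sum_i\zeta_i^2$, where $\zeta_i=\epsilon|X_i|p_i/\|p\|_\alpha$. The tail bound gives $\sum_i\Pr[\zeta_i>u]=O(\epsilon^\alpha u^{-\alpha})$. Since $\alpha<2$,
$$\mathbf E\Big[\sum_i\min(\zeta_i^2,1)\Big]=\int_0^12u\sum_i\Pr[\zeta_i>u]\,du=O(\epsilon^\alpha).$$
So $\sum_i\zeta_i^2\to0$ in probability, and Chebyshev's inequality finishes the proof. □

Theorems 12 and 15 give the second main theorem. We can also show that the second batch in Theorem 8 is needed.

**Corollary 16.** *For fixed $\Delta>0$, the complexity of estimating $H(p)$ to $\pm\Delta$ with nonadaptive SET queries is $\Theta(L/\log L)$.*

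*Proof.* Theorem 15 is the upper bound. For the lower bound, take $\alpha=1$, $W=L^{60}$ and $t=\lfloor L/(3000\log L)\rfloor$. Add the all-ones row to the queries and discard dependent rows. This gives a random matrix $A$ that is independent of the input. If $A$ has at most $t/100$ rows, then by Lemma 4 some scale $j$ is resolved with probability at most $.04$.

Delete all signal sets other than $U_j$ from the construction. The calculation in Proposition 6, now with one signal, gives $H(p)=L-(5j-3+b_j)\log W+o(1)$ with probability $1-o(1)$. So the estimator distinguishes the two values of $b_j$ with advantage $1/3-o(1)$.

Lemma 5 is unaffected by the deletion. If $A$ does not resolve $j$, then with probability $1-o(1)$ we have $U_j\cap R_j=\emptyset$ and $\|z\|_C\le L^{-14}$. Given such sets, the law of $Ax$ is within $o(1)$ in total variation of the Gaussian with mean $A\mu+A\mathbf 1_{D_j}$ and covariance $C$. That Gaussian does not depend on $b_j$. Hence the advantage is at most $.04+o(1)$, a contradiction. □

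## 5 Concluding Remarks

At constant accuracy, the cost of estimating Shannon entropy is now known for each of the following kinds of access.

| Access | Queries |
|---|---|
| SAMP | $\Theta(n/\log n)$ [VV11] |
| SAMP+PMF or SAMP+CDF | $\Theta(\log^2n)$ [CR14, CKOS15] |
| Nonadaptive SET | $\Theta(\log n/\log\log n)$ |
| Adaptive SET, with or without COND | $\Theta(\log^{2/3}n)$ |
| Real linear measurements | $\Theta(1)$ [CC13] |

Our bounds leave a $\mathrm{polylog}(1/\Delta)$ gap when $\Delta<(\log n)^{-.49}$. They also do not describe the transition between the two main theorems as $\alpha\to1$. Finally, our algorithms query unstructured random sets, whereas intervals give no saving at all [CKOS15]. It would be interesting to know which structured families of sets, such as subcubes, allow $o(\log^2n)$ queries.

## Appendix A

*Proof (of Lemma 13).* Let $k$ be the least integer with $k2^{4k}\ge K$. Then $k=\Theta(\log K)$ and $2^{4k}=O(K/\log K)$. Put $d=4k+1$, and call $T\subseteq[d]$ *large* if $|T|\ge2k+1$. List the $2^{4k}$ large sets as $T_1,T_2,\dots$ in order of nondecreasing size, and define
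$$\nu(T_a)=a+6(|T_a|-2k-1).$$
Put $c_T=2^{k\nu(T)}$ for large $T$, and $c_T=0$ otherwise. A large proper subset $T'$ of $T$ has $\nu(T')\le\nu(T)-7$. So, for large $T$,
$$\sum_{T'\subsetneq T}c_{T'}\le2^{d-7k}c_T\le2^{-k}c_T.$$

By Möbius inversion, there are reals $\lambda_Z$, indexed by $Z\subseteq[d]$, with $\sum_{Z\supseteq T}\lambda_Z=c_T$ for every $T$. For $P\subseteq T$, inclusion–exclusion gives
$$\sum_{Z:\,Z\cap T=P}\lambda_Z=\sum_{P\subseteq T'\subseteq T}(-1)^{|T'\setminus P|}c_{T'}.$$
If $T$ is large and $|T\setminus P|$ is even, this equals $(1\pm2^{-k})c_T$. There are at least $2^{2k}$ such sets $P$, and they use disjoint families of indices $Z$. Hence, for each integer $1\le s\le2^{2k}$, some subset sum equals $(1\pm2^{-k})sc_T$.

Taking $s=\lfloor y/c_T\rfloor$ approximates every
$$y\in\big[2^{k(\nu+1)},\,2^{k(\nu+2)}\big],\qquad\nu=\nu(T),$$
within a factor $1\pm O(2^{-k})$.

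At most $6d$ integers $\nu\in[1,2^{4k}]$ are not of the form $\nu(T)$. For each of them, add the numbers $2^{k\nu},2^{k\nu+1},\dots,2^{k\nu+2k}$ to the list. These approximate the corresponding interval equally well.

The list now has $2^d+O(k^2)=O(K/\log K)$ entries and covers $[2^{2k},\,2^{2k+k2^{4k}}]$. Dividing every entry by $2^{2k}$ proves the lemma. □
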